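# An elementary convergence proof for a modified smoothing Newton method for the $P_0$-NCP

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorems of Liu, Dong and Tang for their smoothing Newton method, applied to the nonlinear complementarity problem with a continuously differentiable $P_0$-function. The method is well-defined and its merit function tends to zero. The iterates are bounded if the solution set is nonempty and bounded. They converge quadratically to an accumulation point if all generalized Jacobians of the reformulated system are nonsingular there and the derivative of the function is Lipschitz continuous nearby. The global analysis rests on one inequality and on minimizing a residual over a ball. It needs neither the mountain pass theorem nor degree theory.

**Key–Words:** nonlinear complementarity problem, $P_0$-function, smoothing Newton method, global convergence, quadratic convergence

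## 1 Introduction

A map $F:\mathcal R^q\to\mathcal R^q$ is called a $P_0$-function if any two distinct points $w,\bar w$ admit an index $j$ with

$$w_j\ne\bar w_j,\qquad (w_j-\bar w_j)\big(F_j(w)-F_j(\bar w)\big)\ge0 .$$

Given a continuously differentiable $P_0$-function $f:\mathcal R^n\to\mathcal R^n$, the associated nonlinear complementarity problem ($P_0$-NCP) asks for $(x,y)\in\mathcal R^{2n}$ satisfying

$$x\ge0,\quad y\ge0,\quad y=f(x),\quad x^Ty=0. \tag{1}$$

Many algorithms for (1) follow the smoothing Newton framework of Qi, Sun and Zhou [11] or the regularization Newton method of Sun [14]. One of them is due to Liu, Dong and Tang [8], who establish its global and local quadratic convergence. The deepest step in such an analysis is to show that the iterates are bounded when the solution set is nonempty and bounded. The proofs of this step known to us take one of two routes. The first uses the mountain pass theorem, as in Facchinei and Kanzow [3]. It is the route of [8], where the reader is referred to Huang et al. [7] for the argument. The second uses the theory of weakly univalent functions, which is built on topological degree (see Gowda and Sznajder [4], Ravindran and Gowda [12], and Hayashi [6]).

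In this paper we prove all the convergence theorems of [8], with no added assumption, using only multivariable calculus. There are two main steps. First, the smoothed system has the form $F_\mu(w)+\mu w$, where $F_\mu$ is itself a $P_0$-function on $\mathcal R^{2n}$. This gives one inequality from which injectivity, nonsingularity of the Jacobian and coercivity all follow. Second, to bound an iterate we minimize a squared residual over a fixed ball. Nonsingularity shows that the minimum is zero, and injectivity shows that the minimizer is the iterate itself. The proof also dispenses with explicit Jacobian formulas, $P_0$-matrices, the behavior of the smoothing function at infinity, and the calculus of semismooth maps.

Several ingredients have earlier sources. Gowda and Tawhid [5] showed that standard reformulations of (1) inherit the $P_0$-property, and Lemma 2 is a version of this for the system of [8]. The truncation in Lemma 3 (iii) is a familiar device (see [3, 5]). The minimization is borrowed from a textbook proof of the inverse function theorem [13, Theorem 2-11]. We treat the line search as in the inexact Newton methods of Eisenstat and Walker [2], and the local analysis follows the pattern of [9, 10, 11]. Our contribution is the shorter proof that results from combining these ideas. No result of these works is assumed.

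Sections 2 and 3 treat the smoothing function and the reformulation. Section 4 states the method and shows that it is well-defined, Section 5 proves convergence, and Section 6 concludes. Theorems 8, 9 and 11 below contain Theorems 10, 12 and 14 of [8], respectively.

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal R_{++}$ for the positive reals, and $S$ for the solution set of (1). We set $w=(x,y)$, $z=(\mu,w)$ and $\Omega=\mathcal R_{++}\times\mathcal R^{2n}$. The function $f$ is always a continuously differentiable $P_0$-function.

## 2 The smoothing function

For $h=(\mu,a,b)\in\mathcal R^3$, the smoothing function of [8] can be written as

$$\phi(h)=a+b-\|p(h)\|,\qquad p(h)=\begin{pmatrix}a\cos^2\mu+b\sin^2\mu\\ a\sin^2\mu+b\cos^2\mu\\ \sqrt2\,\mu\end{pmatrix}. \tag{2}$$

The map $p$ is $C^\infty$ and vanishes only at the origin. Hence $\phi$ is locally Lipschitz on $\mathcal R^3$ and $C^\infty$ away from the origin.

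**Lemma 1.** *The function $\phi$ has the following properties.*

(i) *$\phi(0,a,b)=0$ if and only if $a\ge0$, $b\ge0$ and $ab=0$.*

(ii) *For each $\mu$, $\phi(\mu,a,b)$ is nondecreasing in $a$ and in $b$.*

(iii) *For each $h^*\in\mathcal R^3$, as $h\to h^*$ with $h\ne0$,*

$$\phi(h)-\phi(h^*)-\phi'(h)(h-h^*)=O(\|h-h^*\|^2).$$

**Proof:** (i) The equation $a+b=\sqrt{a^2+b^2}$ says that $a+b\ge0$ and $ab=0$.

(ii) Increasing $a$ or $b$ by $s>0$ moves $p$ through the distance $s\sqrt{\cos^4\mu+\sin^4\mu}\le s$. So $\|p\|$ grows by at most $s$.

(iii) For $h^*\ne0$ this is Taylor's formula. For $h^*=0$ we have $\phi(0)=0$, and the chain rule gives

$$\phi(h)-\phi'(h)h=\frac{p(h)^T}{\|p(h)\|}\big[p'(h)h-p(h)\big].$$

The bracket is $O(\|h\|^2)$, because $p$ is $C^\infty$ and $p(0)=0$. □

## 3 The reformulation of the $P_0$-NCP

Let $\Phi(\mu,x,y)$ be the vector with components $\phi(\mu,x_i,y_i)$, $i=1,\dots,n$. The system used in [8] is $H(z)=0$, where

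$$H(z)=\begin{pmatrix}\mu\\ \Gamma_\mu(w)\end{pmatrix},\qquad \Gamma_\mu(w)=F_\mu(w)+\mu w,\qquad F_\mu(w)=\begin{pmatrix}f(x)-y\\ \Phi(\mu,x,y)\end{pmatrix}. \tag{3}$$

The map $H$ is locally Lipschitz on $\mathcal R^{1+2n}$ and continuously differentiable on $\Omega$. By Lemma 1 (i), $S$ is the zero set of $\Gamma_0$. Thus $H(z)=0$ exactly when $\mu=0$ and $w\in S$.

For a vector $d\ne0$, put $m(d)=\min\{|d_j|:d_j\ne0\}$.

**Lemma 2.** *For every $\mu>0$, $F_\mu$ is a $P_0$-function, and*

$$\|\Gamma_\mu(w)-\Gamma_\mu(\bar w)\|\ge\mu\,m(w-\bar w)\qquad\text{whenever } w\ne\bar w. \tag{4}$$

**Proof:** Write $u=x-\bar x$, $v=y-\bar y$ and $r=F_\mu(w)-F_\mu(\bar w)$. We seek an index $j$ with $w_j\ne\bar w_j$ and $(w_j-\bar w_j)r_j\ge0$. By Lemma 1 (ii), $j=n+i$ works whenever $v_i\ne0$ and $u_iv_i\ge0$. This settles the case $u=0$.

If $u\ne0$, choose $i$ with $u_i\ne0$ and $u_i(f_i(x)-f_i(\bar x))\ge0$. If $u_iv_i>0$, then $j=n+i$ works again. Otherwise $j=i$ works, since

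$$u_ir_i=u_i\big(f_i(x)-f_i(\bar x)\big)-u_iv_i\ge0 .$$

For the index so found, $|r_j+\mu(w_j-\bar w_j)|\ge\mu|w_j-\bar w_j|$, which gives (4). □

**Lemma 3.** *The following statements hold.*

(i) *$\Gamma_\mu$ is injective for every $\mu>0$.*

(ii) *$\Gamma_\mu'(w)$ and $H'(z)$ are nonsingular for every $z=(\mu,w)\in\Omega$.*

(iii) *If $\{\mu_k\}$ lies in a compact subset of $\mathcal R_{++}$ and $\{\Gamma_{\mu_k}(w^k)\}$ is bounded, then $\{w^k\}$ is bounded.*

**Proof:** (i) The right side of (4) is positive.

(ii) For $d\ne0$ and $s>0$, apply (4) to $w+sd$ and $w$, divide by $s$, and let $s\to0$. This gives $\|\Gamma'_\mu(w)d\|\ge\mu\,m(d)>0$. The matrix $H'(z)$ is block triangular with diagonal blocks $1$ and $\Gamma_\mu'(w)$.

(iii) Suppose that $\{w^k\}$ is unbounded. Pass to a subsequence along which each coordinate either is bounded or tends to infinity in modulus, with at least one coordinate of the second kind. Obtain $\bar w^k$ from $w^k$ by setting the coordinates of the second kind to zero. Then $\{\bar w^k\}$ is bounded, and by continuity so is $\{\Gamma_{\mu_k}(\bar w^k)\}$. At $(\mu_k,w^k,\bar w^k)$, the left side of (4) therefore stays bounded while the right side tends to infinity, a contradiction. □

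**Remark 4.** A positive lower bound on $\mu_k$ is needed in (iii). For $n=1$ and $f\equiv1$, problem (1) has a unique solution, yet $H(1/k,k,0)\to(0,2,0)$. So coercivity alone cannot bound the iterates as $\mu_k\to0$. The bound is missing from the statement of [8, Lemma 5], but it holds where that lemma is applied.

## 4 The smoothing Newton method

Let $N(s,r)=|s|+\|r\|$, which is a norm on $\mathcal R\times\mathcal R^{2n}$. For $\mu\ge0$, the merit function of [8] is

$$G(z)=\mu+\|\Gamma_\mu(w)\|=N(H(z)).$$

Fix $\gamma\in(0,1)$ and $\tau\in[0,1)$ with $t:=\gamma+\tau<1$, and define

$$\Upsilon(z)=\begin{pmatrix}\beta(z)\\ \Lambda(z)\end{pmatrix},\qquad \beta(z)=\gamma\min\{1,G(z)^2\},\qquad \Lambda(z)=\frac{\tau\|H(z)\|}{1+G(z)^2}\,\Gamma_\mu(w).$$

Since $\|\Gamma_\mu(w)\|\le\|H(z)\|\le G(z)$, we have $\|\Lambda(z)\|\le\tau G(z)^2/(1+G(z)^2)$. Hence

$$N(\Upsilon(z))\le t\min\{1,G(z)^2\}\le t\,G(z). \tag{5}$$

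By Lemma 3 (ii), the modified Newton equation

$$H(z)+H'(z)\Delta(z)=\Upsilon(z) \tag{6}$$

defines a continuous map $\Delta$ on $\Omega$. Its first row shows that, for $z\in\Omega$ and $\alpha\in[0,1]$, the first coordinate of $z+\alpha\Delta(z)$ is

$$(1-\alpha)\mu+\alpha\beta(z)>0. \tag{7}$$

**Algorithm 5.** (The method of Liu, Dong and Tang [8])

**Step 0.** *Take $\gamma,\tau$ as above, $\delta,\sigma\in(0,1)$ and $z^0=(\mu_0,w^0)\in\Omega$. Put $k=0$.*

**Step 1.** *Terminate if $H(z^k)=0$.*

**Step 2.** *Solve (6) for $\Delta(z^k)$.*

**Step 3.** *Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ for which $z=z^k$ satisfies*

$$G(z+\alpha\Delta(z))\le[1-\sigma(1-t)\alpha]\,G(z). \tag{8}$$

**Step 4.** *Put $z^{k+1}=z^k+\alpha_k\Delta(z^k)$, increase $k$ by one, and return to Step 1.*

**Remark 6.** In [8] it is also required that $\gamma<\mu_0<\pi/2$. The proofs below do not need this restriction.

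**Lemma 7.** *For every nonempty compact set $K\subset\Omega$ there is $\bar\alpha\in(0,1]$ such that (8) holds for all $z\in K$ and $\alpha\in(0,\bar\alpha]$.*

**Proof:** The map $\Delta$ is bounded on $K$. By (7), the points $z+\alpha\Delta(z)$ with $z\in K$ and $\alpha\in[0,1]$ form a compact subset of $\Omega$, on which $H'$ is uniformly continuous. So (6) gives, uniformly for $z\in K$ as $\alpha\downarrow0$,

$$H(z+\alpha\Delta(z))=(1-\alpha)H(z)+\alpha\Upsilon(z)+o(\alpha).$$

Applying the norm $N$ and using (5), we obtain

$$G(z+\alpha\Delta(z))\le[1-(1-t)\alpha]\,G(z)+o(\alpha).$$

Since $\min_KG>0$, the remainder is at most $(1-\sigma)(1-t)\alpha G(z)$ on $K$ for all small $\alpha$. □

**Theorem 8.** *Let $f$ be a continuously differentiable $P_0$-function. Then Algorithm 5 is well-defined and produces an infinite sequence $\{z^k=(\mu_k,w^k)\}$ with every $\mu_k>0$.*

**Proof:** If $z^k\in\Omega$, then $H(z^k)\ne0$ and $\Delta(z^k)$ is defined. Lemma 7 with $K=\{z^k\}$ shows that $\alpha_k$ exists, and (7) gives $z^{k+1}\in\Omega$. □

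## 5 Convergence analysis

We begin with global convergence.

**Theorem 9.** *Let $f$ be a continuously differentiable $P_0$-function, and let $\{z^k\}$ be produced by Algorithm 5.*

(i) *$G(z^k)\to0$, and every accumulation point of $\{z^k\}$ has the form $(0,w^*)$ with $w^*\in S$.*

(ii) *If $S$ is nonempty and bounded, then $\{z^k\}$ is bounded, and so has an accumulation point.*

**Proof:** (i) By (8), $G(z^k)$ decreases to a limit $G^*\ge0$. Suppose that $G^*>0$. Then $\mu_0$ and all the numbers $\beta(z^k)$ lie in one compact interval $I\subset\mathcal R_{++}$. By (7) and induction, every $\mu_k$ lies in $I$. Since $\|\Gamma_{\mu_k}(w^k)\|\le G(z^0)$, Lemma 3 (iii) places all the iterates in a compact set $K\subset\Omega$. Lemma 7 then gives $\alpha_k\ge\delta\bar\alpha$ for all $k$, so

$$G(z^{k+1})\le[1-\sigma(1-t)\delta\bar\alpha]\,G(z^k).$$

This contradicts $G^*>0$. Thus $G(z^k)\to0$, and by continuity $H$ vanishes at every accumulation point.

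(ii) Let $D$ be a closed ball whose interior contains $S$, and put

$$g_k(w)=\|\Gamma_{\mu_k}(w)-\Gamma_{\mu_k}(w^k)\|^2 .$$

By (i), $\mu_k\to0$ and $\Gamma_{\mu_k}(w^k)\to0$. As $H$ is uniformly continuous on $[0,1]\times D$, the functions $g_k$ converge to $\|\Gamma_0(\cdot)\|^2$ uniformly on $D$. This limit vanishes on the nonempty set $S$ and has a positive minimum on the boundary of $D$. Hence, for all large $k$, the minimum of $g_k$ over $D$ is attained at an interior point $\hat w^k$. The gradient of $g_k$ vanishes there, that is,

$$\Gamma'_{\mu_k}(\hat w^k)^T\big[\Gamma_{\mu_k}(\hat w^k)-\Gamma_{\mu_k}(w^k)\big]=0 .$$

The bracket is zero by Lemma 3 (ii). By Lemma 3 (i), $w^k=\hat w^k\in D$ for all large $k$. Together with $\mu_k\to0$, this shows that $\{z^k\}$ is bounded. □

**Remark 10.** The last paragraph is what replaces the mountain pass theorem. It shows that $w^k$ eventually lies in any closed ball that has a solution in its interior and none on its boundary. In particular, if $w^*$ is an isolated point of $S$, then arbitrarily small balls around it qualify, and $z^k\to(0,w^*)$.

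We turn to the rate of convergence. Clarke's generalized Jacobian $\partial H(z^*)$ is the convex hull of all limits of $H'(z)$ as $z\to z^*$ along points where $H$ is differentiable [1]. Only this definition is needed.

**Theorem 11.** *Let $f$ be a continuously differentiable $P_0$-function, and let $z^*=(0,x^*,y^*)$ be an accumulation point of the sequence $\{z^k\}$ produced by Algorithm 5. Assume that every matrix in $\partial H(z^*)$ is nonsingular and that $f'$ is Lipschitz continuous near $x^*$. Then $z^k\to z^*$ and*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2).$$

**Proof:** By Theorem 9, $H(z^*)=0$. All estimates below are for $z\in\Omega$ with $e:=\|z-z^*\|$ small.

Since $H$ is Lipschitz near $z^*$, we have $G(z)=O(e)$ and $H'(z)=O(1)$. Also $H'(z)^{-1}=O(1)$. Otherwise $H'(z)$ would tend to a singular matrix along some sequence $z\to z^*$, and that matrix would belong to $\partial H(z^*)$.

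The map $H$ is the sum of $(0,0,\Phi)$ and a map whose derivative is Lipschitz near $z^*$. Applying Lemma 1 (iii) to the components of $\Phi$, and Taylor's formula to the other summand, gives

$$H(z)-H'(z)(z-z^*)=O(e^2).$$

By (5), $\Upsilon(z)=O(e^2)$ as well. So (6) shows that $z^+:=z+\Delta(z)$ satisfies

$$z^+-z^*=H'(z)^{-1}\big[\Upsilon(z)-H(z)+H'(z)(z-z^*)\big]=O(e^2). \tag{9}$$

In particular $\|z^+-z^*\|\le e/2$ for small $e$, and therefore $e\le2\|\Delta(z)\|$. By (5) and (6), $\Delta(z)=O(G(z))$. Hence $e=O(G(z))$, and

$$G(z^+)=O(\|z^+-z^*\|)=O(e^2)=O(e)\,G(z).$$

Thus (8) holds with $\alpha=1$ when $e$ is small.

Consequently there is a ball $U$ centered at $z^*$ such that $z^k\in U$ implies $\alpha_k=1$ and $\|z^{k+1}-z^*\|\le\frac12\|z^k-z^*\|$. Some iterate lies in $U$, because $z^*$ is an accumulation point. All later iterates then stay in $U$ and converge to $z^*$, and (9) gives the quadratic rate. □

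## 6 Conclusions

The convergence theorems of [8] hold, under their original assumptions, for elementary reasons. Inequality (4) gives the injectivity, nonsingularity and coercivity that the global analysis needs. When the solution set is nonempty and bounded, one minimization over a ball then bounds the iterates. Apart from continuity, and continuous differentiability for $\mu>0$, Theorems 8 and 9 use only properties (i) and (ii) of Lemma 1. Their proofs therefore apply unchanged to any smoothing function with these properties.
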